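\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cL}{\mathcal L}
\newcommand{\cX}{\mathcal X}
\newcommand{\cI}{\mathcal I}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Lip}{\operatorname{Lip}}

\title{\bf\Large Gaussian Markov Switching GARCH Models of Gray and Klaassen: Stationarity, Moments and Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Markov switching GARCH models of Gray and of Klaassen, regime probabilities computed from the data are fed back into the variance equation. A necessary and sufficient condition for strict stationarity is obtained for both recursions, with any number of regimes and with symmetric, threshold or logistic response to shocks. We assume zero mean, Gaussian errors, positive coefficients, a constant, positive and invertible transition matrix, and ratios of ARCH to GARCH coefficients that differ across regimes. Then a stationary solution exists if and only if a Lyapunov exponent is negative. This solution is unique and geometrically ergodic, and its tails are regularly varying. We also characterize when an absolute moment converges to a finite limit that is free of the initial state. Two-regime examples show that Gray's model can have infinite variance although every regime satisfies the usual condition for finite variance.
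\end{abstract}

\section{Introduction}

Most work on the volatility of returns builds on the ARCH and GARCH equations of Engle \cite{engle} and Bollerslev \cite{bollerslev}. Nelson \cite{nelson} and Bougerol and Picard \cite{bp} showed that their strict stationarity is decided by the sign of a Lyapunov exponent. Hamilton and Susmel \cite{hs} let a hidden Markov chain change the parameters of an ARCH equation. With a GARCH term, the variance then depends on the whole history of the chain. Gray \cite{gray} removed this dependence by averaging, or \emph{collapsing}, the lagged variance over the regimes with their conditional probabilities. Klaassen \cite{klaassen} changed the weights so that they use more information. Haas et al.\ \cite{haas} instead ran one GARCH equation for each regime in parallel.

Negative returns usually raise volatility more than positive ones. Glosten et al.\ \cite{gjr} described this by a threshold and Gonz\'alez-Rivera \cite{gr} by a smooth transition. Ardia \cite{ardia} placed thresholds in the parallel model. Alemohammad et al.\ \cite{ara} placed logistic transitions in it, bounded the second moment, and asked for necessary and sufficient conditions for stationarity and ergodicity.

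The same question can be put to every switching specification. Stationarity was studied by Francq et al.\ \cite{frz} and Bauwens et al.\ \cite{bpr} for the path dependent model, and by Liu \cite{liu} for the symmetric parallel model, whose likelihood theory is given by Krabbe \cite{krabbe}. Much less is known about the collapsed models. Klaassen's second moments obey a linear recursion, from which Abramson and Cohen \cite{ac} derived the condition for asymptotic wide sense stationarity. No such recursion is available for Gray's model, and its intractability was one motivation of \cite{haas}. We know of no earlier characterization of strict stationarity for either model, or of variance stability for Gray's. The obstacle is feedback: the variances determine the regime probabilities, which determine the next variances. Thus the variances are not generated by a product of exogenous random matrices.

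In this paper we answer the question for both collapsed recursions, allowing the logistic asymmetry of \cite{ara}. Errors are Gaussian, the mean is zero, and the parameters satisfy the positivity and nondegeneracy conditions (A1) and (A2) below. No contraction property of the recursion is assumed. We characterize strict stationarity and the stability of every absolute moment, including the boundary cases, and prove regular variation of the tails. We also show that imposing the GARCH condition for finite variance in each regime does not give Gray's model a finite variance.

Comparing a volatility model with its scale free version is the method of Cline and Pu \cite{cp}. Their state is a vector of past returns, so irreducibility comes directly from the density of the errors. Here the state includes a nonlinear filter, and only one scalar shock arrives in each period. The main new step is to prove that $2K+1$ returns, where $K$ is the number of regimes, move the filter and the variances in all available directions from any interior state. In addition, three large returns nearly erase the initial state. The use of controllability for Markov chains follows Meyn and Tweedie \cite[Chapter 7]{mt}, and pulling back the direction of a control is a device of Jakubczyk and Sontag \cite{js}.

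Section 2 defines the models. Section 3 states the results on stationarity, moments and tails. Variance forecasts are considered in Section 4, and Section 5 concludes. Proofs are in the appendices.

\section{Collapsed Markov switching asymmetric GARCH models}

Let $\{Z_t\}$ be a Markov chain on $\{1,\dots,K\}$, $K\ge2$, with transition matrix $P=(P_{ij})$, and let $\{\varepsilon_t\}$ be iid standard normal. The returns are
\begin{equation}\label{ret}
y_t=\varepsilon_t\sqrt{H_{Z_t,t}},\qquad t\ge1 .
\end{equation}
The \emph{state} $X_t=(p_t,H_t)$ consists of a row vector of regime probabilities and a vector of positive variances. Write $\varphi_v$ for the $N(0,v)$ density. If $X_t=x=(p,h)$ and $y_t=y$, then $X_{t+1}=(p',h')$, where
\begin{equation}\label{filter}
f_x(y)=\sum_i p_i\varphi_{h_i}(y),\qquad q_i=\frac{p_i\varphi_{h_i}(y)}{f_x(y)},\qquad p'=qP,
\end{equation}
\begin{equation}\label{var}
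h'_j=a_{0j}+y^2d_j(y)+b_jm_j .
\end{equation}
The collapsed variance $m_j$ follows the rule of Gray or that of Klaassen:
\[
\text{(G)}\quad m_j=\sum_i p_ih_i,\qquad\qquad
\text{(Kl)}\quad m_j=\frac1{p'_j}\sum_i q_iP_{ij}h_i .
\]
The parallel model of \cite{ara} has $m_j=h_j$, and is not treated here. As in that model, the response to a shock is
\[
d_j(y)=a_{1j}\bigl(1-w_j(y)\bigr)+a_{2j}w_j(y),\qquad w_j(y)=\frac1{1+e^{-\gamma_jy}},\qquad 0<\gamma_j\le\infty .
\]
The value $\gamma_j=\infty$ means a threshold at zero. Taking $a_{1j}=a_{2j}$ gives the zero mean Gaussian versions of the original models. We write $a_1,a_2,b$ for the vectors of coefficients, and assume throughout:
\begin{itemize}
\item[(A1)] All $a_{0j},a_{1j},a_{2j},b_j$ and $P_{ij}$ are positive.
\item[(A2)] $\det P\ne0$, the $K$ ratios $a_{1j}/b_j$ are distinct, and the $K$ ratios $a_{2j}/b_j$ are distinct.
\end{itemize}
Condition (A2) excludes only a Lebesgue null set of parameters, also within the symmetric submodel. Individual regimes may be explosive.

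The initial state $X_1$ may be random. Given $X_1$, the chain $\{Z_t\}$ starts from the law $p_1$ and moves according to $P$. The errors are independent of $X_1$ and of the chain.

\section{Statistical properties of the models}

\subsection{Conditional density and variance}

Let $\cI_t=\sigma(X_1,y_1,\dots,y_t)$. Since $H_t$ is $\cI_{t-1}$-measurable, Bayes' rule and induction give $p_{j,t}=\Pr(Z_t=j\mid\cI_{t-1})$. Hence $y_t$ has conditional density $f_{X_t}$ and conditional variance
\[
E(y_t^2\mid\cI_{t-1})=g(X_t),\qquad g(p,h)=\sum_jp_jh_j .
\]
In particular $\{X_t\}$ is a Markov chain. A \emph{stationary solution} is a process \eqref{ret}--\eqref{var} for which the law of $X_1$ is invariant for this chain. Then $(X_t,Z_t,y_t)$ is strictly stationary. We write $E_x$ for expectation when $X_1=x$.

\subsection{Stability}

At high volatility the intercepts and the smoothness of the transition matter little. The \emph{homogeneous model} is obtained by replacing \eqref{var} with
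\begin{equation}\label{hom}
h'_j=\alpha_j(y)y^2+b_jm_j,\qquad \alpha(y)=a_1\ \text{ if }y<0,\qquad \alpha(y)=a_2\ \text{ if }y\ge0 .
\end{equation}
It generates its own returns by \eqref{ret}. Denote its variances by $H^0_t$, and put $|h|=\sum_j|h_j|$.

\begin{theorem}\label{T1}
Assume (A1), (A2) and either rule (G) or rule (Kl). There is a finite constant $\lambda$ such that, from every initial state,
\[
\lim_{t\to\infty}t^{-1}\log|H^0_t|=\lambda\quad\text{a.s.}
\]
The model \eqref{ret}--\eqref{var} has a stationary solution if and only if $\lambda<0$. More precisely:
\begin{itemize}
\item[(i)] If $\lambda<0$, the invariant law $\mu$ is unique. From every initial state the law of $X_t$ converges to $\mu$ geometrically fast in total variation. The stationary process $(X_t,y_t)$ is $\beta$-mixing at a geometric rate.
\item[(ii)] If $\lambda\ge0$, there is no initial law under which $\{y_t\}$ is bounded in probability.
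\item[(iii)] If $\lambda>0$, then $t^{-1}\log H_{j,t}\to\lambda$ a.s.\ for every $j$ and every initial law.
\end{itemize}
\end{theorem}
\noindent\emph{Proof.} See Appendix C, which uses Appendices A and B.

\begin{remark}\label{R1}
The exponent does not involve the intercepts or the slopes, and it can be estimated from one simulated path of \eqref{hom}. Multiplying $a_1,a_2,b$ by $c>0$ leaves the law of the process $(p_t,H^0_t/|H^0_t|)$ unchanged and adds $\log c$ to $\lambda$. So each such ray of coefficients crosses the stationarity boundary exactly once. Since $m_j$ lies between the smallest and the largest $h_i$,
\begin{equation}\label{bounds}
E\log\min_j\{\alpha_j(\varepsilon_1)\varepsilon_1^2+b_j\}\ \le\ \lambda\ \le\ E\log\max_j\{\alpha_j(\varepsilon_1)\varepsilon_1^2+b_j\}.
\end{equation}
\end{remark}

\subsection{Moments and tails}

For $s>0$, call the model \emph{stable of order $2s$} if $E_x|y_t|^{2s}$ converges, for every initial state $x$, to a finite limit that does not depend on $x$. Order two is stability in variance. For $s\ge0$ define
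\[
\Lambda(s)=\lim_{t\to\infty}\frac1t\log\sup_{x:\,|h|=1}E_x|H^0_t|^s .
\]
The limit exists by submultiplicativity. The function $\Lambda$ is finite and convex, and $\Lambda(0)=0$.

\begin{theorem}\label{T2}
Under the assumptions of Theorem \ref{T1}, the model is stable of order $2s$ if and only if $\Lambda(s)<0$. In that case $\lambda<0$, and $E_x|y_t|^{2s}$ converges geometrically fast to the moment of the stationary solution.
\end{theorem}
\noindent\emph{Proof.} See Appendix C.

\begin{theorem}\label{T3}
Under the assumptions of Theorem \ref{T1}, let $\lambda<0$. There are $\kappa,C\in(0,\infty)$ and an integer $k\ge1$ such that the stationary solution satisfies
\[
\Pr(|y_t|>r)\sim C\,r^{-2\kappa}(\log r)^{k-1},\qquad r\to\infty .
\]
\end{theorem}
\noindent\emph{Proof.} See Appendix D.

\begin{remark}
The two theorems give $\Lambda(\kappa)\ge0$. We do not prove that $\Lambda(\kappa)=0$ or that $k=1$. The supremum defining $\Lambda$ includes states that the stationary process might never approach.
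\end{remark}

\section{Variance forecasts at long horizons}

Put $\bar a_j=(a_{1j}+a_{2j})/2$. Since $d_j(y)+d_j(-y)=2\bar a_j$, regime $j$ taken alone is stable in variance exactly when $\bar a_j+b_j<1$. It is natural to impose this inequality in every regime. That is enough for Klaassen's forecasts to converge, but not for Gray's.

\begin{theorem}\label{T4}
(a) Under (A1), (A2) and (Kl), $e^{\Lambda(1)}$ is the spectral radius of $P\diag(\bar a_j+b_j)$. If this radius is less than one, and in particular if all $\bar a_j+b_j<1$, there is a unique stationary solution and its variance is finite.

(b) Under (G) with $K=2$, there are $P,a_1,a_2,b$ satisfying (A1), (A2) and
\[
\bar a_1+b_1<1,\qquad\bar a_2+b_2<1,\qquad\lambda<0,
\]
for which the following holds, whatever the intercepts and slopes. The forecast $E_xy_t^2$ grows exponentially in $t$ from every state $x$, and the stationary solution has infinite variance. Such coefficients exist
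\begin{itemize}
\item[(i)] with $a_1=a_2$, whenever $P_{11}=P_{22}$ is less than and sufficiently close to $1/2$;
\item[(ii)] with $a_{1j}\ge a_{2j}$, for any given $P_{22}\in(0,1)$ and every $P_{11}$ sufficiently close to one.
\end{itemize}
\end{theorem}
\noindent\emph{Proof.} See Appendix E.

\medskip
In the symmetric case the matrix criterion in (a) is that of \cite{ac}; the addition is the unique ergodic solution. Part (b)(i) concerns Gray's symmetric recursion. Part (b)(ii) shows that, with asymmetry, the failure occurs even when both regimes are arbitrarily persistent.

\section{Conclusion}

For Gaussian errors and under (A1) and (A2), one number decides whether a collapsed model is strictly stationary, and one convex function decides which of its moments are stable. Neither depends on the intercepts or on the speed of the transition. In Gray's model the filter can itself destabilize the variance, so restrictions placed on each regime separately may mislead.

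Several questions remain. Our information set includes the initial state, and we have not shown that the stationary state can be recovered from past returns alone. This invertibility property is the natural next step towards a likelihood theory. Student's $t$ errors, regime dependent means and the parameters excluded by (A1) and (A2) are also left open.

\appendix

\section{A rank lemma}

Start the homogeneous recursion at a state $x_0$ with all $p_j>0$. Regard $y_1,y_2,\dots$ as free variables, and let $x_n$ be the state after $n$ updates. Let $q^{(n)},m^{(n)}$ be the quantities computed in the $n$th update, where $m^{(n)}$ is a scalar under (G) and a vector under (Kl). Then $x_n$ is a function of
\[
\Xi_n=(q^{(n)},m^{(n)},y_n),
\]
which has $D=K+1$ free coordinates under (G) and $D=2K$ under (Kl). Put $N=2K+1$.

\begin{lemma}\label{rank}
The map $(y_1,\dots,y_N)\mapsto\Xi_N$ has rank $D$ almost everywhere.
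\end{lemma}

\begin{proof}
Fix the signs of the returns and use $u_n=y_n^2$ as variables. Each update then uses a fixed vector $\alpha\in\{a_1,a_2\}$, and all maps are real analytic on $(0,\infty)^n$. Let $T_n$ be the image of the differential of $(u_1,\dots,u_n)\mapsto x_n$, and let $r_n$ be its maximal dimension. By analyticity, $\dim T_n=r_n$ almost everywhere. Clearly $r_1=1$.

A covector on the open simplex can be written uniquely as $\sum\xi_i\,d\log p_i$ with $\sum\xi_i=0$. In one update,
\begin{equation}\label{logq}
\log q_i=\log p_i-\tfrac12\log h_i-\frac u{2h_i}+\text{a term common to all }i .
\end{equation}
We use two observations.
\begin{itemize}
\item[(O1)] As $u\to\infty$ with $x$ fixed, $q$ converges exponentially fast to a probability vector carried by the indices at which $h_i$ is maximal.
\item[(O2)] For $m>0$ the functions $1/(\alpha_ju+b_jm)$ have distinct poles, by (A2). A nontrivial linear combination of them is a nonzero rational function, so it cannot decay exponentially.
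\end{itemize}

\medskip\noindent\textbf{Rule (Kl).}
For fixed $u$, the map $(p,h)\mapsto(q,h)$ is a diffeomorphism. Since $P$ is invertible and $b_j>0$, the maps $x\mapsto(q,m)$ and $x\mapsto x'$ are local diffeomorphisms. Hence $r_{n+1}\ge r_n$.

By (O1), $1/h'_j$ differs from $1/(\alpha_ju+b_j\max_ih_i)$ by an exponentially small term. By (O2), no nontrivial linear combination of the $1/h'_j$ vanishes identically in $u$. So for $n\ge1$ and almost all $(u_1,\dots,u_n)$, the state $x_n=(p,h)$ has the property
\begin{equation}\label{nonres}
\text{the numbers }1/h_i-1/h_k,\ i\ne k,\text{ are distinct and nonzero.}
\end{equation}
Suppose $r_{n+1}=r_n$, and fix a point at which \eqref{nonres} holds and $\dim T_n=r_n$. Then, for every $u=u_{n+1}$, the tangent vector at $x_n$ that is mapped to $\partial x'/\partial u$ lies in $T_n$. Call it $(\dot p,\dot h)$. Matching the changes of $q$ and of $h'$ gives
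\[
\frac{\dot p_i}{p_i}+\frac{u-h_i}{2h_i^2}\dot h_i=-\frac1{2h_i}+\text{a common term},
\qquad
\frac{b_j}{p'_j}\sum_iq_iP_{ij}\dot h_i=\alpha_j .
\]
Thus $\dot h_i=\sum_kB_{ki}\,q_k/q_i$, where $B=P\diag(\alpha_j/b_j)P^{-1}$. If $\sum\xi_i\,d\log p_i+\sum\zeta_i\,dh_i$ annihilates $T_n$, it follows that
\[
\sum_{i,k}\Bigl(\zeta_i-\xi_i\frac{u-h_i}{2h_i^2}\Bigr)B_{ki}\frac{q_k}{q_i}=\sum_i\frac{\xi_i}{2h_i}\qquad\text{for all }u>0 .
\]
Here $q_k/q_i$ is a positive constant times $\exp\{u(1/h_i-1/h_k)/2\}$. Distinct exponentials are linearly independent over the polynomials. So \eqref{nonres} gives $\xi_i=\zeta_i=0$ whenever column $i$ of $B$ has a nonzero entry off the diagonal.

Every column has such an entry. Otherwise a coordinate vector would be an eigenvector of $B$. But the eigenvalues of $B$ are distinct, and its eigenvectors are the multiples of the columns of $P$, which are positive. Hence $T_n$ is the whole tangent space.

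So $r_n$ increases strictly until it equals $2K-1$, and $r_{2K}=2K-1$. Since $x\mapsto(q,m)$ is a local diffeomorphism and $u_N$ is a further free coordinate, $\Xi_N$ has rank $2K$.

\medskip\noindent\textbf{Rule (G).}
Now $x_n=(q^{(n)}P,\ u_n\alpha+m^{(n)}b)$ is an affine and injective function of $(q^{(n)},m^{(n)},u_n)$. We regard it as a point of the $(K+1)$-dimensional manifold on which $h$ lies in the plane $\mathcal E=\operatorname{span}(\alpha,b)$. On this manifold let $\Psi_u(p,h)=(q,g)$, where $g=\sum p_ih_i$. By \eqref{logq}, the pullback under $\Psi_u$ of $\sum\hat\xi_i\,d\log q_i+\tau\,dg$ is $\sum\xi_i\,d\log p_i+\zeta(dh)$, where
\begin{equation}\label{pull}
\xi_i=\hat\xi_i+\tau p_i(h_i-g),\qquad
\zeta(v)=\sum_i\hat\xi_i\frac{u-h_i}{2h_i^2}v_i+\tau\sum_ip_iv_i,\quad v\in\mathcal E .
\end{equation}
Define four linear forms on $\mathcal E$:
\begin{align*}
L_0(v)&=\sum p_iv_i+\sum\frac{p_i(h_i-g)v_i}{2h_i},& L_1(v)&=\sum\frac{p_i(h_i-g)v_i}{2h_i^2},\\
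M_0(v)&=\zeta(v)+\sum\frac{\xi_iv_i}{2h_i},& M_1(v)&=\sum\frac{\xi_iv_i}{2h_i^2}.
\end{align*}
Eliminating $\hat\xi$ from \eqref{pull} gives
\begin{equation}\label{pencil}
M_0-uM_1=\tau(L_0-uL_1).
\end{equation}
Call a state \emph{regular} if its $h_i$ are distinct and $L_0,L_1$ are linearly independent.

\emph{Step 1. Whatever the preceding state, the next state is regular for almost every $u$.}
Its variances $h_j=\alpha_ju+b_jm$ are distinct affine functions of $u$. It remains to show that the analytic function $J=L_0(h)L_1(\alpha)-L_0(\alpha)L_1(h)$ of $u$ is not identically zero. By (O1), replacing $p$ by its positive limit as $u\to\infty$ changes $J$ by an exponentially small term. After this replacement $J$ is rational, and it suffices to exhibit a pole. The $h_j$ have distinct zeros and $g$ has only one zero, so we can choose $j$ with $g\ne0$ at the zero of $h_j$. Near this point, using $L_0(h)=g$,
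\[
J\sim-\frac{p_j(2+p_j)\,\alpha_jg^2}{4h_j^2}.
\]

\emph{Step 2. If a covector at a regular state is a pullback under $\Psi_u$ for every $u>0$, then $(\hat\xi,\tau)$ does not depend on $u$, and}
\begin{equation}\label{cons}
\sum_i\hat\xi_i/h_i=0,\qquad\zeta(h)=\tau g .
\end{equation}
Expand \eqref{pencil} in the basis $L_0,L_1$. Both $\tau$ and $u\tau$ are affine in $u$, so $\tau$ is constant and $M_1=\tau L_1$. By \eqref{pull}, $\hat\xi$ is constant too. Evaluating $M_1=\tau L_1$ at $v=h$ gives the first identity. The second follows from \eqref{pull}.

\emph{Step 3. The rank increases.}
At a regular state \eqref{pencil} and \eqref{pull} show that the pullback is injective, so $d\Psi_u$ has a one-dimensional kernel. In the coordinates $(q,g,u)$ of the next state,
\[
T_{n+1}=\bigl(d\Psi_u(T_n)\times\{0\}\bigr)\oplus\mathbb R\,(\partial_u\Psi_u,1).
\]
Hence $\dim T_{n+1}=\dim T_n$ if this kernel lies in $T_n$, and $\dim T_{n+1}=\dim T_n+1$ otherwise.

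Suppose $r_n=r_{n+1}=r_{n+2}$, $n\ge1$. Fix a point with $x_n=(p,h)$ regular and $\dim T_n=r_n$, and let a covector $\omega$ annihilate $T_n$. For every $u=u_{n+1}$ it annihilates the kernel of $d\Psi_u$. It is therefore a pullback of some $(\hat\xi,\tau)$, and Step 2 applies. Consider the covector $\omega'=\sum\hat\xi_i\,d\log q_i+\tau\,dg$ at $x_{n+1}=(p',h')$, where $h'=u\alpha'+gb$. By \eqref{logq} and \eqref{cons}, it annihilates $T_{n+1}$. In the coordinates $(p',h')$ its components satisfy
\[
\xi'_j=p'_j\sum_i(P^{-1})_{ji}\,\hat\xi_i/q_i,\qquad\zeta'(h')=\tau g .
\]
For almost every $u$ the state $x_{n+1}$ is regular, and $\dim T_{n+1}=r_{n+2}$. So Step 2 applies also to $\omega'$. Its coefficient is $\tau'=\tau g/g'$, where $g'=\sum p'_jh'_j$. The first identities in \eqref{pull} and \eqref{cons} now give
\begin{equation}\label{key}
\sum_j\frac{\xi'_j}{h'_j}=\frac{\tau g}{g'}\Bigl(1-g'\sum_j\frac{p'_j}{h'_j}\Bigr).
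\end{equation}
By continuity this holds for all $u>0$. The right side is bounded as $u\to\infty$.

Suppose $\hat\xi\ne0$. Let $i$ minimize $h_i$ over the support of $\hat\xi$, and let $l$ maximize $h_l$ over all indices. The support has at least two elements, so $h_i<h_l$ and $1/q_i$ grows exponentially. For some $c>0$ the left side of \eqref{key} equals
\[
\frac{\hat\xi_i}{q_i}\Bigl\{\sum_j\frac{P_{lj}(P^{-1})_{ji}}{\alpha'_ju+b_jg}+O(e^{-cu})\Bigr\},
\]
which is unbounded by (O2). Therefore $\hat\xi=0$. At a regular $x_{n+1}$ the bracket in \eqref{key} is negative by Jensen's inequality, so $\tau=0$ as well. Thus $\omega=0$ and $r_n=K+1$.

The rank therefore increases at least once in every two steps until it is full, and $r_{2K+1}=K+1$.
\end{proof}

\section{Minorization and compactness}

Below, $c$ and $C$ are positive constants that may change from line to line. Let $\delta=\min P_{ij}$. Under either rule $m_i\le\delta^{-2}m_j$. By (A1) there is thus an $R$ such that both \eqref{var} and \eqref{hom} send every state into
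\[
\cX=\{(p,h):\ p_j\ge\delta,\ 0<h_i\le Rh_j\ \text{ for all }i,j\}.
\]
After one step the original model stays in the closed set $\cX_+=\{x\in\cX:h_j\ge a_{0j}\text{ for all }j\}$. The variances after this step have all moments, so we may work on these sets. Let $\theta(x)=(p,h/|h|)$, which lies in the compact convex set $S=\{x\in\cX:|h|=1\}$.

Let $\cP$ and $\cQ$ be the transition operators of the original and the homogeneous model. For complex $z$, define $Q_z$ on $C(S)$ by
\[
\cQ\bigl(|h|^zF(\theta)\bigr)=|h|^z(Q_zF)(\theta).
\]
For $s\ge0$ the spectral radius of $Q_s$ is $e^{\Lambda(s)}$.

The scaled return $v=y/\sqrt{|h|}$ has density $f_\theta(v)\le Ce^{-v^2/2}$, which is bounded below on compact sets uniformly in $\theta$. For $\cQ$ on $\cX$ and for $\cP$ on $\cX_+$,
\begin{equation}\label{growth}
c(1+v^2)\le|h'|/|h|\le C(1+v^2).
\end{equation}
The derivatives in $\theta\in S$ of $\log f_\theta(v)$ and of the homogeneous update are bounded by $C(1+v^2)$. Hence $Q_z$ is an entire family of bounded operators, both on $C(S)$ and on the space $\Lip(S)$ of Lipschitz functions.

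For the same $x$ and $y$, the two models give the same $p'$. Their values of $h'$ differ by a bounded amount, because $y^2e^{-\gamma_j|y|}$ is bounded. By \eqref{growth}, their values of $(\log|h'|,\theta')$ differ by at most $C/|h|$. So if $F$ belongs to the H\"older space $C^\eta(S)$, $0<\eta\le1$, then
\begin{equation}\label{pert}
\bigl|(\cP-\cQ)\bigl(|h|^zF(\theta)\bigr)\bigr|\le C\|F\|_{C^\eta}|h|^{\operatorname{Re}z-\eta}\quad\text{on }\cX_+,
\end{equation}
locally uniformly in $z$. Likewise $|(\cP-\cQ)\log|h||\le C/|h|$.

\begin{lemma}\label{small}
On each compact subset of $\cX_+$, the measures $\cP^{N+3}(x,\cdot)$ dominate a common nonzero measure. The same holds for $\cQ^{N+3}(x,\cdot)$ on $S$.
\end{lemma}

\begin{proof}
Let $l$ maximize $(a_{1j},b_j)$ in lexicographic order; it is unique by (A2). Put $x^*=(P_{l\cdot},a_1)$. For a set $U$ of states write $LU=\{(p,Lh):(p,h)\in U\}$.

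Dividing variances by $L$ and returns by $\sqrt L$ gives the model with intercepts $a_{0j}/L$ and slopes $\gamma_j\sqrt L$. As $L\to\infty$, its update converges to the homogeneous one, locally in $C^1$ on $\{y\ne0\}$. By Lemma \ref{rank}, choose nonzero returns at which the homogeneous map to $\Xi_N$, started from $x^*$, has rank $D$. Adjoin $N-D$ of the returns to $\Xi_N$ to obtain a local diffeomorphism. By the inverse function theorem, all maps sufficiently close to it in $C^1$ cover a fixed box, with bounded Jacobian, from a fixed small ball. On that ball the density of the returns is bounded below.

Hence there are an open neighbourhood $U$ of $x^*$ and an $L_0$ with the following property. For $L\ge L_0$ and any start in $LU$, the law of the rescaled $\Xi_N$ dominates a fixed multiple of Lebesgue measure on a fixed box. The state after $N$ steps is a function of $\Xi_N$. So for each such $L$ the measures $\cP^N(x,\cdot)$, $x\in LU$, have a common nonzero minorant.

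Next we reach $LU$ from any $x$ with three negative returns. The first makes all variances as large as we wish. As the second return $y$ tends to $-\infty$, (O1) gives
\[
h'_j=a_{0j}+a_{1j}y^2+b_jm+o(1),
\]
where $m$ is large and common to all $j$. We can thus make $h'_l$ the strictly largest variance. Take the third return equal to $-\sqrt L$. As $L\to\infty$, the vector $q$ concentrates on $l$ and the rescaled state tends to $x^*$. This is uniform for starts near $x$.

So on a compact set one large $L$ gives $\cP^3(x,LU)>0$ for all $x$. This function of $x$ is lower semicontinuous, and hence bounded below on the set. This proves the first claim. The same argument with $a_{0j}=0$ and $\gamma_j=\infty$ proves the second.
\end{proof}

\begin{lemma}\label{spec}
(a) $Q_z^N$ is compact on $C(S)$ for every $z$.

(b) For $s>0$ there is a H\"older continuous $F_s\ge0$, $F_s\not\equiv0$, with $Q_sF_s=e^{\Lambda(s)}F_s$.

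(c) There are a constant $\lambda$ and a H\"older continuous $\chi$ such that $W=\log|h|+\chi(\theta)$ satisfies $\cQ W=W+\lambda$.
\end{lemma}

\begin{proof}
(a) We first show that the law of $\Xi_N$ is continuous in total variation in the starting point. Let $\theta_n\to\theta$. The joint densities of the returns converge in $L^1$ by Scheff\'e's lemma, and the maps to $\Xi_N$ converge locally in $C^1$ off the coordinate hyperplanes. Near a point of full rank, complete the maps to diffeomorphisms as above. By change of variables, the images of a continuous density supported near that point converge in total variation. By Lemma \ref{rank}, linear combinations of such densities are dense in $L^1$. Taking images does not increase total variation, so the continuity follows.

By \eqref{growth}, the weights $|h|^z$ at step $N$ are uniformly integrable. So the kernel of $Q_z^N$ is also continuous in total variation, and the Arzel\`a--Ascoli theorem gives (a).

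For (b) and (c) we use the following fact. If $\|F-F_n\|_\infty\le Cr^n$ with $r<1$, and $\|F_n\|_{\Lip}\le CL^n$ with $L>1$, then $F$ is H\"older continuous. Indeed $|F(\theta)-F(\tilde\theta)|\le2Cr^n+CL^n|\theta-\tilde\theta|$, and we choose $n$ to balance the two terms.

(b) Put $\rho=e^{\Lambda(s)}$. By the Krein--Rutman theorem, a compact positive operator on $C(S)$ with positive spectral radius has a nonnegative eigenfunction for that radius. Let $F$ be one for $Q_s^N$, and put $F_s=\sum_{n<N}\rho^{-n}Q_s^nF$. The spectral projection $\Pi$ of $Q_s$ for the eigenvalues of modulus $\rho$ has finite rank. Since $\Lip(S)$ is dense, $F_s=\Pi G$ for some Lipschitz $G$. Then $\rho^{-n}Q_s^nG\to F_s$ geometrically, and the fact above applies.

(c) By Lemma \ref{small}, the Markov operator $Q_0$ satisfies Doeblin's condition. The function $\ell=\cQ\log|h|$ is Lipschitz on $S$, and $Q_0^n\ell$ converges uniformly and geometrically to a constant $\lambda$. Take $\chi=\sum_{n\ge0}(Q_0^n\ell-\lambda)$ and apply the fact to the partial sums.
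\end{proof}

\section{Proofs of Theorems \ref{T1} and \ref{T2}}

In either model, \eqref{growth} shows that the increment $\Delta=W(x')-W(x)$ satisfies
\begin{equation}\label{inc}
|\Delta-\log(1+v^2)|\le C .
\end{equation}
In the homogeneous model $\Delta$ has conditional mean $\lambda$ and bounded conditional variance. The strong law for martingales gives $t^{-1}\log|H^0_t|\to\lambda$ a.s. In the original model, \eqref{pert} gives, for some $\eta>0$,
\begin{equation}\label{drift}
E_x\Delta=\lambda+O(|h|^{-\eta}).
\end{equation}

\paragraph{A drift function.}
Let $s>0$ and $r>e^{\Lambda(s)}$. Choose $r_0$ strictly between $e^{\Lambda(s)}$ and $r$, and $n\ge1$ with $Q_s^n1\le r_0^n$. The function $F=\sum_{i<n}r_0^{-i}Q_s^i1\ge1$ is Lipschitz, and $Q_sF\le r_0F$. By \eqref{pert}, $V_s=|h|^sF(\theta)$ satisfies
\begin{equation}\label{Vs}
\cP V_s\le rV_s\quad\text{outside a compact subset of }\cX_+ .
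\end{equation}

\paragraph{Sufficiency in both theorems.}
We use Harris' theorem in the form of \cite[Theorems 1.2 and 3.2]{hm}. Suppose a Markov operator $\mathcal T$ satisfies $\mathcal TV\le rV+C$, with $V\ge0$ and $r<1$, and has a common nonzero minorant on each set $\{V\le L\}$. Then it has a unique invariant law $\mu$, with $\mu(V)<\infty$. Moreover $|\mathcal T^nG-\mu(G)|\le Cr_1^n(1+V)$ for some $r_1<1$ and all $|G|\le1+V$.

If $\Lambda(s)<0$, then \eqref{Vs} and Lemma \ref{small} let us apply this to $\cP^{N+3}$ and $V_s$. Uniqueness gives $\mu\cP=\mu$, and the geometric bound extends to all powers of $\cP$. The choice $G=E|\varepsilon_1|^{2s}\sum p_jh_j^s$ gives geometric convergence of $E_x|y_t|^{2s}$.

If $\lambda<0$, then \eqref{inc} gives $\cQ e^{sW}=e^{sW}\{1+s\lambda+O(s^2)\}$ uniformly. So $\Lambda(s)<0$ for all small $s>0$, and the preceding paragraph applies. The past of $(X_t,y_t)$ influences its future only through the next state. Integrating the total variation bound against $\mu$ therefore gives geometric $\beta$-mixing. This proves Theorem \ref{T1}(i).

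\paragraph{The case $\lambda\ge0$.}
We use a test function in the manner of Lamperti \cite{lamperti}. Put $a=\eta/2$ and $\widetilde W=W+e^{-aW}$. By \eqref{inc}, $\Pr_x(\Delta\ge1)\ge c$, and so $E_x(e^{-a\Delta}-1+a\Delta)\ge c$. Hence
\[
\cP\widetilde W-\widetilde W\ge(1-ae^{-aW})E_x\Delta+ce^{-aW}.
\]
By \eqref{drift} this is nonnegative for large $|h|$.

Suppose $\mu$ is an invariant law. Take $L$ so large that $\cP\widetilde W\ge\widetilde W$ on $\{\widetilde W>L\}$ and $\mu(\widetilde W\le L)>0$. Then $U=(\widetilde W-L)^+$ satisfies $\cP U\ge U$ everywhere. The inequality is strict on $\{\widetilde W\le L\}$, because $\Delta$ is unbounded above. Under $\mu$, the difference $U(X_2)-U(X_1)$ is bounded in absolute value by the integrable variable $|\Delta|+C$, and its mean is positive. But $\min\{U(X_2),n\}-\min\{U(X_1),n\}$ has mean zero for every $n$. This contradicts dominated convergence, so no invariant law exists. In particular $\Lambda(s)<0$ implies $\lambda<0$.

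If $\{y_t\}$ were bounded in probability, so would be $\{X_t\}$, since $y_t^2\ge c\,\varepsilon_t^2|H_t|$ for $t\ge2$. The operator $\cP$ preserves bounded continuous functions on the closed set $\cX_+$. A limit point of the averaged laws of $X_t$ would then be invariant. This proves (ii).

\paragraph{The case $\lambda>0$.}
By \eqref{inc} and \eqref{drift}, there are $a>0$, $r<1$ and $L$ with $\cP e^{-aW}\le re^{-aW}$ on $\{W>L\}$. Thus $r^{-t}e^{-aW(X_t)}$, stopped on entering $\{W\le L\}$, is a supermartingale. From a state with $W\ge L+a^{-1}\log2$, this set is entered with probability at most $1/2$, and otherwise $W(X_t)\to\infty$. By \eqref{inc}, such a state is reached in one step from anywhere with probability at least $c$.

So $\Pr_x(W(X_t)\to\infty)\ge c/2$ for all $x$, and by L\'evy's zero--one law this probability is one. Now \eqref{drift} and the strong law for martingales give $W(X_t)/t\to\lambda$. This proves (iii).

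\paragraph{Necessity in Theorem \ref{T2}.}
Let $\rho=e^{\Lambda(s)}\ge1$. If $\lambda\ge0$, the moments are unbounded by (ii). Let $\lambda<0$, and let $\eta<s$ be a H\"older exponent of $F_s$. Since $\Lambda$ is convex and negative just to the right of zero, $\Lambda(s-\eta)<\Lambda(s)$. Take $V_{s-\eta}$ from \eqref{Vs} with $r<\rho$, and put
\[
V=|h|^sF_s(\theta)-AV_{s-\eta}.
\]
By \eqref{pert}, outside a compact set
\[
\cP V\ge\rho V+A(\rho-r)V_{s-\eta}-C|h|^{s-\eta}\ge\rho V,
\]
provided $A$ is large. Let $L\ge0$ bound $V$ on that compact set, and put $U=(V-L)^+$. Then $\cP U\ge U$ and $U\le C|h|^s$. Hence
\[
E_x|y_t|^{2s}\ge c\,E_xU(X_t)\ge c\,U(x)\qquad\text{for all }t .
\]
The function $U$ is unbounded along any ray on which $F_s>0$. So the moments cannot have a common finite limit. \qed

\section{Proof of Theorem \ref{T3}}

Power tails for random recursions go back to Kesten \cite{kesten} and Goldie \cite{goldie}. We use Goldie's comparison with the homogeneous step, expressed through Mellin transforms as in \cite{decalan}.

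Let $\kappa=\sup\{s:\mu(|h|^s)<\infty\}$. Appendix C shows that $\kappa>0$. By \eqref{growth}, $\cP|h|^s\ge2|h|^s$ for large $s$, so $\kappa<\infty$. For $\operatorname{Re}z<\kappa$ put $\mu_z(F)=\int|h|^zF(\theta)\,d\mu$. Invariance of $\mu$ gives
\begin{equation}\label{mellin}
\mu_z\bigl((I-Q_z)F\bigr)=\sigma_z(F):=\int(\cP-\cQ)\bigl(|h|^zF(\theta)\bigr)\,d\mu .
\end{equation}
By \eqref{pert}, $\sigma_z$ is analytic in $\operatorname{Re}z<\kappa+\eta$ as a functional on $C^\eta(S)$.

\paragraph{Continuation.}
The operators $Q_z^N$ are compact and entire in $z$, and $I-Q_s^N$ is invertible for small $s>0$. By the analytic Fredholm theorem, $(I-Q_z^N)^{-1}$ is meromorphic on $C(S)$.

Fix $z_0$ with real part $\kappa$. By composing $Q_{z_0}^N$ with interpolation through a fine Lipschitz partition of unity, we approximate it in norm by a finite rank operator $J$ with Lipschitz range. So near $z_0$ we can write $Q_z^N=J+B_z$, where $B_z$ has norm at most $1/2$ on $C(S)$ and is uniformly bounded on $\Lip(S)$. Since $\|F\|_{C^\eta}\le C\|F\|_\infty^{1-\eta}\|F\|_{\Lip}^\eta$, the series $\sum B_z^n$ converges uniformly as a map $\Lip(S)\to C^\eta(S)$ for small $\eta$. The identity
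\[
(I-Q_z)^{-1}=(I-B_z)^{-1}\bigl\{I+J(I-Q_z^N)^{-1}\bigr\}\sum_{n<N}Q_z^n
\]
shows that $(I-Q_z)^{-1}$ is meromorphic near $z_0$ as a map $\Lip(S)\to C^\eta(S)$. Hence $\mu_z=\sigma_z(I-Q_z)^{-1}$, as a functional on $\Lip(S)$, extends meromorphically across the line $\operatorname{Re}z=\kappa$.

\paragraph{Poles.}
By Landau's theorem, the Laplace transform of a positive measure is singular at its abscissa of convergence. So $\mu_z(1)$ has a pole at $\kappa$, of some order $k\ge1$. Since $|\mu_{s+it}(F)|\le\mu_s(|F|)$, all poles on the line have order at most $k$. The weak limits
\[
\nu_t=\lim_{s\uparrow\kappa}(\kappa-s)^k\mu_{s+it}
\]
are therefore finite measures on $S$, with $\nu_0$ positive and nonzero and $|\nu_t|\le\nu_0$. By \eqref{mellin}, $\nu_tQ_{\kappa+it}=\nu_t$.

We claim that $\nu_t=0$ for $t\ne0$. Let $S'$ be the support of $\nu_0$. By $\nu_0Q_\kappa=\nu_0$ and continuity, the normalized homogeneous chain cannot leave $S'$. So $Q_z$ acts on $C(S')$ and has a compact power there. If $\nu_t\ne0$, the Riesz--Schauder theory gives a nonzero $F\in C(S')$ with $Q_{\kappa+it}F=F$. Then $|F|\le Q_\kappa^N|F|$, and integration against $\nu_0$ shows that equality holds on $S'$.

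Start the homogeneous model at a point where $F\ne0$, and let $(p,h)$ be its state after $N$ steps. Equality in the triangle inequality means that $|h|^{it}F(\theta)$ has a constant argument on the event $\{F(\theta)\ne0\}$, which has positive probability. But $\Xi_N=(q,m,y)$ has a density by Lemma \ref{rank}. Given $q$, $m/y^2$ and the sign of $y$, the point $\theta$ is fixed, while $|h|$ is proportional to $y^2$ and has no atoms. This contradiction proves the claim.

For $0<\operatorname{Re}z<\kappa$ we have $E|y_1|^{2z}=E|\varepsilon_1|^{2z}\,\mu_z(\sum p_jh_j^z)$. Let $G(du)=e^{\kappa u}\Pr(\log y_1^2\in du)$. We have shown that
\[
\widehat G(w)=\int e^{-wu}G(du)=E|y_1|^{2(\kappa-w)}
\]
extends meromorphically across the imaginary axis. It behaves as $Aw^{-k}$ at zero with $A>0$, and its other poles on the axis have order less than $k$.

\paragraph{The tail.}
We finish with the Wiener--Ikehara argument. Choose an everywhere positive function $\psi(u)=\int\hat\psi(t)e^{-itu}dt$ with $\hat\psi$ smooth and compactly supported. For small $a>0$,
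\[
\int\psi(u-T)e^{-au}G(du)=\int\hat\psi(t)e^{itT}\widehat G(a+it)\,dt .
\]
Subtract from $\widehat G$ its principal parts at the finitely many poles $it_0$ with $t_0=0$ or $t_0$ in the support of $\hat\psi$. Each term $(w-it_0)^{-j}$ is the transform of $u^{j-1}e^{it_0u}/(j-1)!$ on $u>0$. Let $a\downarrow0$, and apply the Riemann--Lebesgue lemma to the remainder. With $A'=A/(k-1)!$ we get
\[
T^{1-k}\int\psi(u-T)\,G(du)\to A'\int\psi(u)\,du,\qquad T\to\infty .
\]
The same holds for $e^{i\xi u}\psi(u)$, for each real $\xi$. By L\'evy's continuity theorem, $G((T,T+l])\sim A'lT^{k-1}$ for every $l>0$. Summing over intervals of length $l$ and then letting $l\downarrow0$ gives
\[
\Pr(\log y_1^2>T)=\int_{u>T}e^{-\kappa u}G(du)\sim\frac{A'}\kappa T^{k-1}e^{-\kappa T}.
\]
Put $T=2\log r$. \qed

\section{Proof of Theorem \ref{T4}}

Here $E$ denotes expectation over one return with density $f_x$. The vector $q$ is an even function of $y$, and $Eq_i=p_i$, $E(q_iy^2)=p_ih_i$.

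\paragraph{Part (a).}
In the homogeneous model with rule (Kl),
\[
E(p'_jh'_j)=(\bar a_j+b_j)\sum_ip_ih_iP_{ij}.
\]
Iterating and using $\delta|h|\le g\le|h|$ gives the formula for $\Lambda(1)$. The rest follows from Theorems \ref{T1} and \ref{T2}.

\paragraph{Part (b): reduction.}
Take $b=(\beta,2\beta)$ with small $\beta>0$, and in the two cases
\[
\text{(i)}\ \ a_1=a_2=(1-\beta,\,1-2\beta);\qquad
\text{(ii)}\ \ a_1=(1-\beta,\,2-5\beta),\quad a_2=(1-\beta,\,\beta).
\]
Then $\bar a_j+b_j=1$ and the ratios in (A2) are distinct. By \eqref{bounds}, $\lambda\le E\log(2\varepsilon_1^2+2\beta)$. This is negative for small $\beta$, since $E\log(2\varepsilon_1^2)$ is minus Euler's constant.

We shall find a continuous $V>0$ on $\cX$, homogeneous of degree one in $h$, such that
\begin{equation}\label{goal}
\cQ V\ge(1+c)V .
\end{equation}
This is enough. Multiplying $a_1,a_2,b$ by a factor slightly below one multiplies $\cQ V$ by that factor. So we get $\bar a_j+b_j<1$ and keep both \eqref{goal} and $\lambda<0$. By \eqref{pert} and uniform approximation, $\cP V=\cQ V+o(|h|)$. Hence $\cP V\ge r_1V-C$ with $r_1>1$, and $U=\{V-C/(r_1-1)\}^+$ satisfies $\cP U\ge r_1U$. Since $\cP U>0$ everywhere and $U\le Cg$, the forecasts $E_xy_t^2$ grow exponentially. Invariance of $\mu$ forces $\mu(U)=\infty$, so the stationary variance is infinite.

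\paragraph{An identity.}
From now on $p,q,p'$ are the probabilities of regime 2, so $p'=P_{12}+\rho q$ with $\rho=P_{22}-P_{12}$. Put $d=\bar a_2-\bar a_1=-\beta$ and $\sigma=P_{21}P_{22}-P_{11}P_{12}$, and define
\[
u=p(1-p)(h_2-h_1)=E\{q(y^2-g)\},\qquad\Gamma=E\{q(1-q)(y^2-g)\}.
\]
Averaged over the sign of $y$, the variance $h'_j$ equals $g+\bar a_j(y^2-g)$. Also
\[
p'(1-p')=P_{11}P_{12}+\sigma q+\rho^2q(1-q).
\]
It follows that
\[
\cQ g=g+d\rho u,\qquad\cQ u=d\sigma u+d\rho^2\Gamma .
\]
For a continuous function $\psi$ on $[0,1]$ let $\cL\psi(x)=E\{y^2\psi(p')\}$. For $M\ge0$ put
\[
V=g+\frac{d\rho}{1-d\sigma}\,u+\tau(\Gamma-M\cL\psi),\qquad\tau=\frac{d^2\rho^3}{1-d\sigma}.
\]
Then
\begin{equation}\label{ident}
\cQ V-V=\tau\,(\cQ\Gamma+M\cL\psi-M\cQ\cL\psi).
\end{equation}
Since $|u|\le g$ and $|\Gamma|\le g$, we have $g/2\le V\le2g$ when $\beta$ is small, given $M$ and $\psi$.

\paragraph{Case (i).}
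Fix a small $\beta$, and take $M=0$ and $P_{11}=P_{22}=(1+\rho)/2$. At $p=1/2$,
\[
\Gamma=\tfrac12\int(y^2-g)\,\pi(y)\,dy,\qquad\pi=(1/\varphi_{h_1}+1/\varphi_{h_2})^{-1}.
\]
The ratio $-\pi'(y)/\{y\pi(y)\}$ is the average of $1/h_1$ and $1/h_2$ with weights proportional to $1/\varphi_{h_i}(y)$. It is nondecreasing in $y^2$ and equals $(h_1h_2)^{-1/2}$ at zero. Integration by parts gives $\int y^2\pi\le\sqrt{h_1h_2}\int\pi$. As $g=(h_1+h_2)/2$, we obtain $\Gamma<0$ whenever $h_1\ne h_2$.

If $\rho=0$, then $p'=1/2$ and $h'_1\ne h'_2$ almost surely, so $\cQ\Gamma<0$. By continuity and compactness, $\cQ\Gamma\le-cg$ on $\cX$ for all small $|\rho|$. For small $\rho<0$ we have $\tau<0$, and \eqref{ident} gives \eqref{goal}.

\paragraph{Case (ii).}
Write $r=P_{22}$ and $\omega=P_{12}<r$, so that $\rho=r-\omega>0$ and $\tau>0$. The functions $\Gamma$ and $\cL\psi$ do not depend on $\beta$. They extend continuously to $[\delta,1-\delta]\times[0,\infty)^2$, because $q$ tends to the indicator of regime 2 when the ratio of the variances tends to zero or infinity.

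For a continuous $G$ on this set, homogeneous of degree one in $h$, put
\[
\overline G(p)=\tfrac12G\bigl(p,(1,2)\bigr)+\tfrac12G\bigl(p,(1,0)\bigr).
\]
As $\beta\to0$ we have $a_1\to(1,2)$, $a_2\to(1,0)$ and $b\to0$. So $\cQ G=\cL\overline G+o(g)$ uniformly, and the bracket in \eqref{ident} equals
\begin{equation}\label{lim}
\cL\bigl(\overline\Gamma+M\psi-M\overline{\cL\psi}\bigr)+o(g).
\end{equation}

Take $\psi(p)=p^{1+a}$. Here $a\in(0,1)$ is chosen so that $rc_a<1$, where
\[
c_a=\tfrac12\int y^2\max(1,\varphi_2/\varphi_1)^a\varphi_2\,dy .
\]
This is possible because $c_a\to1$ as $a\to0$. By convexity, $\psi(p')\le rq^{1+a}+(1-r)^{-a}\omega^{1+a}$. At $h=(1,0)$ we have $y^2q=0$. At $h=(1,2)$ we have $qf_x=p\varphi_2$ and $q\le p\max(1,\varphi_2/\varphi_1)$. Since $\overline g=1$, these facts give
\[
\overline{\cL\psi}(p)\le rc_a\psi(p)+(1-r)^{-a}\omega^{1+a}.
\]

Next, $\Gamma$ vanishes at $h=(1,0)$. At $h=(1,2)$, the ratio $\Gamma/p=\int(1-q)(y^2-g)\varphi_2\,dy$ is bounded and tends to one as $p\to0$. So $\overline\Gamma(p)\ge p/4-C_1\psi(p)$, where $C_1$ depends only on $a$. With $M=C_1/(1-rc_a)$ we conclude that
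\[
\overline\Gamma+M\psi-M\overline{\cL\psi}\ \ge\ \frac p4-M(1-r)^{-a}\omega^{1+a}\ \ge\ \frac\omega8
\]
for $\omega\le p\le r$, once $\omega$ is small enough. Fix such an $\omega$. Since $\omega\le p'\le r$ and $\cL1=g$, the expression \eqref{lim} is at least $\omega g/16$ for small $\beta$. Then \eqref{ident} gives \eqref{goal}. \qed

\begin{thebibliography}{99}\small
\bibitem{ac} Abramson, A. and Cohen, I. (2007). On the stationarity of Markov-switching GARCH processes. \emph{Econometric Theory} 23, 485--500.
\bibitem{ara} Alemohammad, N., Rezakhah, S. and Alizadeh, S. H. (2016). Markov switching asymmetric GARCH model: stability and forecasting. arXiv:1603.01795.
\bibitem{ardia} Ardia, D. (2009). Bayesian estimation of a Markov-switching threshold asymmetric GARCH model with Student-$t$ innovations. \emph{Econometrics Journal} 12, 105--126.
\bibitem{bpr} Bauwens, L., Preminger, A. and Rombouts, J. V. K. (2010). Theory and inference for a Markov switching GARCH model. \emph{Econometrics Journal} 13, 218--244.
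\bibitem{bollerslev} Bollerslev, T. (1986). Generalized autoregressive conditional heteroskedasticity. \emph{Journal of Econometrics} 31, 307--327.
\bibitem{bp} Bougerol, P. and Picard, N. (1992). Stationarity of GARCH processes and of some nonnegative time series. \emph{Journal of Econometrics} 52, 115--127.
\bibitem{cp} Cline, D. B. H. and Pu, H. H. (2004). Stability and the Lyapounov exponent of threshold AR-ARCH models. \emph{Annals of Applied Probability} 14, 1920--1949.
\bibitem{decalan} de Calan, C., Luck, J. M., Nieuwenhuizen, T. M. and Petritis, D. (1985). On the distribution of a random variable occurring in 1D disordered systems. \emph{Journal of Physics A} 18, 501--523.
\bibitem{engle} Engle, R. F. (1982). Autoregressive conditional heteroscedasticity with estimates of the variance of United Kingdom inflation. \emph{Econometrica} 50, 987--1007.
\bibitem{frz} Francq, C., Roussignol, M. and Zako\"ian, J.-M. (2001). Conditional heteroskedasticity driven by hidden Markov chains. \emph{Journal of Time Series Analysis} 22, 197--220.
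\bibitem{gjr} Glosten, L. R., Jagannathan, R. and Runkle, D. E. (1993). On the relation between the expected value and the volatility of the nominal excess return on stocks. \emph{Journal of Finance} 48, 1779--1801.
\bibitem{goldie} Goldie, C. M. (1991). Implicit renewal theory and tails of solutions of random equations. \emph{Annals of Applied Probability} 1, 126--166.
\bibitem{gr} Gonz\'alez-Rivera, G. (1998). Smooth-transition GARCH models. \emph{Studies in Nonlinear Dynamics and Econometrics} 3, 61--78.
\bibitem{gray} Gray, S. F. (1996). Modeling the conditional distribution of interest rates as a regime-switching process. \emph{Journal of Financial Economics} 42, 27--62.
\bibitem{haas} Haas, M., Mittnik, S. and Paolella, M. S. (2004). A new approach to Markov-switching GARCH models. \emph{Journal of Financial Econometrics} 2, 493--530.
\bibitem{hm} Hairer, M. and Mattingly, J. C. (2011). Yet another look at Harris' ergodic theorem for Markov chains. In \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}, Birkh\"auser. arXiv:0810.2777.
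\bibitem{hs} Hamilton, J. D. and Susmel, R. (1994). Autoregressive conditional heteroskedasticity and changes in regime. \emph{Journal of Econometrics} 64, 307--333.
\bibitem{js} Jakubczyk, B. and Sontag, E. D. (1990). Controllability of nonlinear discrete-time systems: a Lie-algebraic approach. \emph{SIAM Journal on Control and Optimization} 28, 1--33.
\bibitem{kesten} Kesten, H. (1973). Random difference equations and renewal theory for products of random matrices. \emph{Acta Mathematica} 131, 207--248.
\bibitem{klaassen} Klaassen, F. (2002). Improving GARCH volatility forecasts with regime-switching GARCH. \emph{Empirical Economics} 27, 363--394.
\bibitem{krabbe} Krabbe, F. B. (2024). Asymptotic properties of the maximum likelihood estimator for Markov-switching observation-driven models. arXiv:2412.19555.
\bibitem{lamperti} Lamperti, J. (1963). Criteria for stochastic processes II: passage-time moments. \emph{Journal of Mathematical Analysis and Applications} 7, 127--145.
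\bibitem{liu} Liu, J.-C. (2006). Stationarity of a Markov-switching GARCH model. \emph{Journal of Financial Econometrics} 4, 573--593.
\bibitem{mt} Meyn, S. P. and Tweedie, R. L. (1993). \emph{Markov Chains and Stochastic Stability}. Springer, London.
\end{thebibliography}

\end{document}
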